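\documentclass[sigconf,nonacm]{acmart}
\usepackage{tikz}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\setcopyright{none}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\xmin}{x_{\min}}
\newcommand{\xmax}{x_{\max}}

\begin{document}
\title{Optimal Double Row Legalization by Removing Every Other Cell}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Double Row Problem, $n$ cells of single- and double-row height have
to be placed in two adjacent rows, in a prescribed order and without
overlaps, at minimum total cost. Hougardy, Neuwohner and Schorr proved that
for convex piecewise quadratic cost functions with $N$ kinks in total, this
is possible in time $\Oh((n+N)\log(n+N))$. We give a short, self-contained
proof of their theorem. It uses one operation on cells: cut the cost
function of a cell at its minimum, hand the two halves to the two
neighbors, and remove the cell. Applying it to every other cell takes
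linear time, and after $\Oh(\log(n+1))$ such rounds no cell is left. The
proof needs no clumping, no heaps and no amortized analysis. If each cost
function is given by the ordered list of its pieces, as in the original
paper, we obtain the slightly better bound $\Oh((n+N)\log(n+1))$.
\end{abstract}

\maketitle

\section{Introduction}
\emph{Legalization} is the step of chip placement that turns approximate,
overlapping cell positions into disjoint ones within the cell rows. A common
strategy is to decide first on the row of each cell and on the order within
each row. It then remains to find $x$-coordinates that minimize a sum of
convex costs, such as the squared displacements of the cells.

If every cell is one row high, each row poses a separate \emph{Single Row
Problem}, which is solved by the \emph{Clumping Algorithm} of Kahng, Tucker
and Zelikovsky~\cite{KTZ}; see also Brenner and Vygen~\cite{BV}. Up to a
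shift of the variables, this problem is a form of isotonic regression. For
the latter, Rote~\cite{Rote} describes a simple dynamic program that sweeps
from left to right and keeps the kinks of a convex function in a priority
queue. Kolmogorov, Pock and Rolinek~\cite{KPR} use dynamic programs of this
kind for total variation problems on trees.

Cells of double-row height tie two rows together, and the constraints no
longer form a tree. Hougardy, Neuwohner and Schorr~\cite[Theorem~4.2]{HNS}
showed that the resulting \emph{Double Row Problem} with $n$ cells and convex
piecewise quadratic costs with $N$ kinks can still be solved in time
$\Oh((n+N)\log(n+N))$. (A journal version appeared as~\cite{HNSjournal}; our
comparisons refer to~\cite{HNS}.) Their proof first shows that the blocks
formed by the Clumping Algorithm can be kept when the row is shortened, and
derives a formula for the new optimum. With this formula, it charges the
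costs of the single-row cells to the double-row cells, and it uses the blocks
again to show that the resulting functions are convex. The arising Single Row
Problems are solved by a version of the Clumping Algorithm based on mergeable
heaps with implicitly shifted keys.

We keep the idea of charging costs to neighboring cells, but apply it to one
cell at a time, whatever its height. All we then need to know about
optimization is that the minimum of a convex function on an interval $[a,b]$
is a convex function of $a$ plus a convex function of $b$. This observation
is due to Karush~\cite{Karush}, who also proved it for chains of variables.
It lets us remove the cells between two double-row cells in any order, so we
may always remove every other one. This schedule is known from cyclic
reduction~\cite{Hockney} and from parallel tree contraction~\cite{MR}. It
takes logarithmically many rounds, and hence we can afford to rewrite all
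cost functions in each round. Finally, the coordinates are recovered by
clamping in reverse order, as in~\cite{KPR,Rote}. Our contribution is to
combine these classical ideas into a proof of the full theorem of~\cite{HNS}
that needs no separate single-row algorithm, no structure theorem for optimum
solutions and no data structure beyond lists. The running time becomes
$\Oh((n+N)\log(n+1))$. None of the cited results is used without proof.

Section~\ref{SecPrelim} explains how to store and split cost functions.
Section~\ref{SecProblem} states the Double Row Problem and views its
constraints as a graph. Section~\ref{SecReduction} presents the algorithm and
proves the theorem.

\section{Preliminaries}\label{SecPrelim}
This section deals with functions of one variable only.
\begin{itemize}
\item Section~\ref{SecLists} fixes the representation of cost functions.
\item Lemma~\ref{LemSplit} splits a convex function into two monotone halves.
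\end{itemize}

\subsection{Piecewise quadratic functions}\label{SecLists}
A continuous function $f:\mathbb{R}\to\mathbb{R}$ is \emph{piecewise
quadratic} if there are points $s_1<\dots<s_r$, $r\ge 0$, such that on each
of the $r+1$ intervals into which they divide $\mathbb{R}$, it equals a
polynomial of degree at most two. As in~\cite{HNS}, such a function is stored
as the ordered list of these points and polynomials, and arithmetic
operations and comparisons take constant time. We call the stored points
\emph{kinks}. Our algorithm may create kinks with the same polynomial on both
sides; these are kept and counted as well.

Two operations take time linear in the lengths of the lists involved:
\begin{itemize}
\item \emph{Shifting} $f$ to $x\mapsto f(x+d)$ is done entry by entry and
preserves the number of kinks.
\item \emph{Adding} two functions with $r$ and $r'$ kinks is done by merging
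their lists and yields at most $r+r'$ kinks.
\end{itemize}
Both operations preserve convexity. If a convex cost function is specified
only on the interval covered by the rows, we extend its first and its last
piece to infinity. This preserves convexity, too, and creates no kink.

\subsection{Splitting a convex function}
The next lemma is Karush's observation~\cite{Karush}, together with a count
of the kinks.

\begin{lemma}\label{LemSplit}
Let $f:\mathbb{R}\to\mathbb{R}$ be convex and piecewise quadratic with $r$
kinks. In time $\Oh(r+1)$, one can compute $p\in\mathbb{R}\cup\{\pm\infty\}$
and convex piecewise quadratic functions $f^\uparrow$ and $f^\downarrow$,
with at most $r+2$ kinks in total, such that for all real numbers $a\le b$,
\[
\min_{a\le x\le b}f(x)=f^\uparrow(a)+f^\downarrow(b),
\]
and the minimum is attained at $x^*=\min\{b,\max\{a,p\}\}$.
\end{lemma}

\begin{proof}
The right derivative $f'$ of $f$ is non-decreasing, and it is affine on each
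piece. Hence one scan of the list finds $p:=\inf\{x:f'(x)\ge0\}$, where
$\inf\emptyset:=+\infty$. If $p$ is finite, let
\[
f^\uparrow(x):=f(\max\{x,p\}),\qquad
f^\downarrow(x):=f(\min\{x,p\})-f(p).
\]
Their lists arise in linear time by cutting the list of $f$ at $p$. The point
$p$ becomes a kink of both functions, and every other kink of $f$ goes to
just one of them. If $p=-\infty$, let $(f^\uparrow,f^\downarrow):=(f,0)$, and
if $p=+\infty$, let $(f^\uparrow,f^\downarrow):=(0,f)$.

In each case, $f=f^\uparrow+f^\downarrow$, and the two summands are
continuous with right derivatives $\max\{f',0\}$ and $\min\{f',0\}$. So both
are convex, $f^\uparrow$ is non-decreasing and constant up to $p$, and
$f^\downarrow$ is non-increasing and constant from $p$ on. For $a\le x\le b$,
we obtain
\[
f(x)=f^\uparrow(x)+f^\downarrow(x)\ge f^\uparrow(a)+f^\downarrow(b).
\]
For $x^*\in[a,b]$, equality holds: we have $x^*=a$ or $a<x^*\le p$, so
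$f^\uparrow(x^*)=f^\uparrow(a)$, and we have $x^*=b$ or $p\le x^*<b$, so
$f^\downarrow(x^*)=f^\downarrow(b)$.
\end{proof}

We call $f^\uparrow$ and $f^\downarrow$ the \emph{halves} of $f$. For the
squared displacement $f(x)=(x-p)^2$, they are $(\max\{x-p,0\})^2$ and
$(\min\{x-p,0\})^2$. Intuitively, the left neighbor of a cell pays for
pushing it to the right of $p$, and the right neighbor pays for pushing it to
the left of $p$. As long as the cell fits between them, at most one of them
pushes.

\section{The Double Row Problem}\label{SecProblem}
We now
\begin{itemize}
\item state the problem of~\cite{HNS} and
\item write its constraints as the arcs of a directed graph.
\end{itemize}
Throughout, $x_v$ denotes the coordinate of the left edge of a cell $v$.

\begin{definition}[Double Row Problem~\cite{HNS}]\label{DefProblem}
\leavevmode
\begin{description}
\item[Instance:]\leavevmode
\begin{itemize}
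\item double-row cells $C_1,\dots,C_k$, where $k\ge1$,
\item for $i=0,\dots,k$, two possibly empty sequences
$\mathcal{B}_i=(b_{i1},\dots,b_{im_i})$ and
$\mathcal{T}_i=(t_{i1},\dots,t_{in_i})$ of single-row cells for the bottom
and the top row,
\item for each cell $v$, a width $w(v)>0$ and a convex cost function
$f_v:\mathbb{R}\to\mathbb{R}$, and
\item numbers $\xmin$ and $\xmax$ with
\begin{equation}\label{EqFit}
\sum_{i=1}^k w(C_i)+\sum_{i=0}^k W_i\le\xmax-\xmin,
\end{equation}
where $W_i:=\max\{\sum_j w(b_{ij}),\sum_j w(t_{ij})\}$.
\end{itemize}
\item[Task:] Let $C_0$ and $C_{k+1}$ be two \emph{walls} of width $0$, fixed
at $\xmin$ and $\xmax$. Choose a coordinate $x_v$ for each cell $v$ so as to
minimize $\sum_v f_v(x_v)$, subject to $x_u+w(u)\le x_v$ whenever $v$
directly follows $u$ in one of the sequences
\begin{equation}\label{EqPaths}
\begin{aligned}
&(C_i,b_{i1},\dots,b_{im_i},C_{i+1}),\\
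&(C_i,t_{i1},\dots,t_{in_i},C_{i+1}),
\end{aligned}
\qquad i=0,\dots,k.
\end{equation}
\end{description}
\end{definition}

In~\cite{HNS}, the constraints $x_{C_i}+w(C_i)\le x_{C_{i+1}}$ are listed as
well. They follow by summing along either sequence in~\eqref{EqPaths}, so the
two formulations agree. We write $n$ for the total number of cells, not
counting the walls.

\begin{definition}[network]
A \emph{network} is an acyclic directed graph, possibly with parallel arcs,
whose vertices include the walls $C_0$ and $C_{k+1}$. Each arc has a real
\emph{length}, and each vertex $v$ has a convex piecewise quadratic function
$f_v$. A \emph{placement} assigns a coordinate $x_v$ to each vertex such that
$x_{C_0}=\xmin$, $x_{C_{k+1}}=\xmax$, and $x_u+d\le x_v$ for every arc
$(u,v)$ of length $d$. Its \emph{cost} is $\sum_v f_v(x_v)$, summed over all
vertices.
\end{definition}

An instance with piecewise quadratic costs yields a network as follows (see
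Figure~\ref{FigNetwork}). The vertices are the cells and the walls, and the
walls get the cost function $0$. Each of the $2(k+1)$ sequences
in~\eqref{EqPaths} becomes a directed path, in which the arc leaving $u$ has
length $w(u)$. The task is precisely to find a minimum-cost placement of this
network. Note that every vertex is incident to at most four arcs.

\begin{figure}
\centering
\begin{tikzpicture}[>=stealth,font=\small,
  dbl/.style={draw,minimum width=6mm,minimum height=13mm,inner sep=1pt},
  sgl/.style={draw,minimum width=6mm,minimum height=5mm,inner sep=1pt},
  sel/.style={sgl,fill=black!20}]
\node[dbl,dashed] (c0) at (0,0) {$C_0$};
\node[dbl] (c1) at (4.2,0) {$C_1$};
\node[dbl,dashed] (c2) at (7.35,0) {$C_2$};
\node[sel] (b01) at (1.05,-0.45) {$b_{01}$};
\node[sgl] (b02) at (2.1,-0.45) {$b_{02}$};
\node[sel] (b03) at (3.15,-0.45) {$b_{03}$};
\node[sel] (t01) at (1.4,0.45) {$t_{01}$};
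\node[sgl] (t02) at (2.8,0.45) {$t_{02}$};
\node[sel] (b11) at (5.775,-0.45) {$b_{11}$};
\node[sel] (t11) at (5.25,0.45) {$t_{11}$};
\node[sgl] (t12) at (6.3,0.45) {$t_{12}$};
\foreach \src/\dst in {c0/b01,b01/b02,b02/b03,b03/c1,c0/t01,t01/t02,%
t02/c1,c1/b11,b11/c2,c1/t11,t11/t12,t12/c2}
  \draw[->] (\src) -- (\dst);
\end{tikzpicture}
\Description{Two directed paths lead from the left wall to a double-row cell,
and two more lead from that cell to the right wall. Every other inner vertex
of each path is shaded.}
\caption{The network of an instance with $k=1$. The walls are dashed, and the
shaded cells are removed in the first round.}\label{FigNetwork}
\end{figure}

\section{Reduction to a Single Arc}\label{SecReduction}
We solve the problem by removing all cells from the network.
\begin{itemize}
\item Lemma~\ref{LemRemove} shows how to remove one cell and put it back.
\item Algorithm~\ref{AlgMain} removes first the single-row and then the
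double-row cells, always taking every other one.
\item Theorem~\ref{TheoMain} establishes correctness and running time.
\end{itemize}

Call a vertex $v$ \emph{removable} if it is not a wall and has exactly one
entering arc $(u,v)$ and exactly one leaving arc $(v,u')$. Let $d$ and $d'$
be the lengths of these arcs. To \emph{remove} $v$, we apply
Lemma~\ref{LemSplit} to $f_v$, obtaining $p$, $f_v^\uparrow$ and
$f_v^\downarrow$, and then
\begin{itemize}
\item add $x\mapsto f_v^\uparrow(x+d)$ to $f_u$,
\item add $x\mapsto f_v^\downarrow(x-d')$ to $f_{u'}$, and
\item replace $v$ and its two arcs by one arc $(u,u')$ of length $d+d'$.
\end{itemize}
We keep a record of $(v,u,u',d,d',p)$. The result is again a network. The
remaining vertices keep their in- and out-degrees, and the total number of
kinks grows by at most two.

\begin{lemma}\label{LemRemove}
Let the network $G'$ arise from $G$ by removing $v$. Then every minimum-cost
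placement of $G'$ extends to a minimum-cost placement of $G$ by setting
\begin{equation}\label{EqClamp}
x_v:=\min\{x_{u'}-d',\ \max\{x_u+d,\ p\}\}.
\end{equation}
\end{lemma}

\begin{proof}
Fix coordinates for all vertices other than $v$, and let $a:=x_u+d$ and
$b:=x_{u'}-d'$. The two old arcs require $a\le x_v\le b$, the new arc
requires $a\le b$, and all other constraints are common to both networks. So
the placements of $G'$ are exactly the restrictions of the placements of $G$.
Moreover, the cost in $G'$ arises from the cost in $G$ by replacing the term
$f_v(x_v)$ with $f_v^\uparrow(a)+f_v^\downarrow(b)$. By Lemma~\ref{LemSplit},
each placement of $G'$ therefore costs exactly as much as its cheapest
extension to $G$, and~\eqref{EqClamp} is such an extension.
\end{proof}

Now consider a family of arc-disjoint paths all of whose inner vertices are
removable. A \emph{round} on this family selects the first, third, fifth,
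\dots\ inner vertex of each path and then removes all selected vertices. It
turns a path with $m$ inner vertices into a path with $\lfloor m/2\rfloor$
inner vertices, which are still removable. The endpoints of the path and the
sum of its arc lengths stay the same.

\begin{algorithm}
\DontPrintSemicolon
\KwIn{An instance of the Double Row Problem with convex piecewise quadratic
costs.}
\KwOut{Optimum coordinates $x_v$ for all cells $v$.}
Build the network of the instance.\;
Perform rounds on the paths~\eqref{EqPaths} until each of them is a single
arc.\label{LineSingle}\;
For $i=0,\dots,k$, keep a longest one of the two arcs from $C_i$ to $C_{i+1}$
and delete the other.\label{LineParallel}\;
Perform rounds on the path $(C_0,C_1,\dots,C_{k+1})$ until it is a single
arc.\label{LineDouble}\;
Set $x_{C_0}\gets\xmin$ and $x_{C_{k+1}}\gets\xmax$.\label{LineWalls}\;
Place the cells by~\eqref{EqClamp}, in reverse order of their
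removal.\label{LineBack}\;
\caption{Removing every other cell}\label{AlgMain}
\end{algorithm}

\begin{theorem}\label{TheoMain}
Algorithm~\ref{AlgMain} solves the Double Row Problem with $n$ cells and
convex piecewise quadratic cost functions, given as ordered lists with $N$
kinks in total, in time $\Oh((n+N)\log(n+1))$.
\end{theorem}

\begin{proof}
\emph{Correctness.} Line~\ref{LineParallel} does not change the set of
placements, because the constraint of each deleted arc is implied by that of
the parallel arc we keep. The latter has length $w(C_i)+W_i$. After
line~\ref{LineDouble}, the network thus consists of the two walls and one
arc, whose length is the left-hand side of~\eqref{EqFit}. By~\eqref{EqFit},
line~\ref{LineWalls} defines a placement of this network. It is the only one
and hence has minimum cost. By repeated application of Lemma~\ref{LemRemove},
line~\ref{LineBack} extends it to a minimum-cost placement of the original
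network.

\emph{Running time.} There are $n$ removals, so the network never has more
than $N+2n$ kinks, and the total length of all lists is always $\Oh(n+N)$.
Consider one round. No two selected vertices are adjacent, so halves are
passed only to vertices that are not selected. The list of each selected
vertex is split once, and its halves are shifted. Every other vertex is
incident to at most four arcs, so its new function is a sum of at most five
functions, which is computed in time linear in the total length of their
lists. Each half enters just one such sum. Hence the round takes time
$\Oh(n+N)$.

A round at least halves the number of inner vertices on each path. Therefore,
lines~\ref{LineSingle} and~\ref{LineDouble} need at most
$\lfloor\log_2 n\rfloor+1$ rounds each. All other lines take time $\Oh(n+N)$.
\end{proof}

In particular, we obtain the bound $\Oh((n+N)\log(n+N))$
of~\cite[Theorem~4.2]{HNS}. That bound also leaves room to sort the pieces of
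the cost functions if they are supplied in arbitrary order.

\section{Conclusion}
For convex piecewise quadratic costs, the Double Row Problem can be solved by
cutting, shifting and merging ordered lists. Optimality follows from an
identity for convex functions of one variable, and the running time is the
product of a linear cost per round and a logarithmic number of rounds. This
reproves the theorem of Hougardy, Neuwohner and Schorr and replaces the
factor $\log(n+N)$ by $\log(n+1)$. We have not implemented the algorithm and
make no claim about its speed in practice compared to that of~\cite{HNS}.

\begin{thebibliography}{9}

\bibitem{BV}
U.~Brenner and J.~Vygen. 2000.
Faster Optimal Single-Row Placement with Fixed Ordering.
In \emph{Proceedings of Design, Automation and Test in Europe}. 117--121.

\bibitem{Hockney}
R.~W. Hockney. 1965.
A Fast Direct Solution of Poisson's Equation Using Fourier Analysis.
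\emph{J. ACM} 12, 1, 95--113.

\bibitem{HNS}
S.~Hougardy, M.~Neuwohner, and U.~Schorr. 2021.
A Fast Optimal Double Row Legalization Algorithm.
In \emph{Proceedings of the ISPD}. 23--30. arXiv:2101.08561.

\bibitem{HNSjournal}
S.~Hougardy, M.~Neuwohner, and U.~Schorr. 2023.
A Fast Optimal Double-row Legalization Algorithm.
\emph{ACM Trans. Des. Autom. Electron. Syst.} 28, 5. doi:10.1145/3579844.

\bibitem{KTZ}
A.~Kahng, P.~Tucker, and A.~Zelikovsky. 1999.
Optimization of Linear Placements for Wirelength Minimization with Free
Sites. In \emph{Proceedings of the Asia and South Pacific Design Automation
Conference}. 241--244.

\bibitem{Karush}
W.~Karush. 1959.
A Theorem in Convex Programming.
\emph{Naval Research Logistics Quarterly} 6, 3, 245--260.

\bibitem{KPR}
V.~Kolmogorov, T.~Pock, and M.~Rolinek. 2016.
Total Variation on a Tree.
\emph{SIAM J. Imaging Sciences} 9, 2, 605--636. arXiv:1502.07770.

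\bibitem{MR}
G.~L. Miller and J.~H. Reif. 1985.
Parallel Tree Contraction and Its Application.
In \emph{Proceedings of the 26th FOCS}. 478--489.

\bibitem{Rote}
G.~Rote. 2019.
Isotonic Regression by Dynamic Programming.
In \emph{2nd Symposium on Simplicity in Algorithms}.
doi:10.4230/OASIcs.SOSA.2019.1.

\end{thebibliography}
\end{document}
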